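\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\wh}{\widehat}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Beyond Equal Covariances: Sampling General Gaussian Mixtures\\ from Log-density Queries in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Lee and Risteski proved that a mixture of gaussians with a common spherical covariance can be sampled in polynomial time from queries to its log-density and gradient. Later work improved the bounds, but the general guarantees still require all components to have the same shape. Without that assumption, simulated tempering can take exponential time.

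We remove the assumption. For a mixture of $n$ gaussians in $\R^d$ with different, unknown covariances, our algorithm makes $O(n(n+d))$ nonadaptive first-order queries, or $O(n(n+d^2))$ value queries. It then produces any number of samples without further queries. The number of queries does not depend on the weights, the means, the conditioning or the accuracy, and no separation is assumed. The running time is polynomial in $n$, $d$ and the radius of the means, and polylogarithmic in the condition number and the inverse accuracy.

The algorithm finds a differential operator that annihilates the density along a random line. The analysis rests on an inequality, proved with Wronskians, that isolates a group of components no matter how close its members are to each other. We also show that the number of digits read from the oracle has the optimal dependence on the radius, and that for $n\le d$ the number of first-order queries is optimal among algorithms that learn the density.
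\end{abstract}

\tableofcontents

\section{Introduction}

Many inference tasks require samples from a density $p\propto e^{-f}$ when only $f$ and $\nabla f$ can be evaluated. For convex $f$ this can be done in polynomial time. Much less is known when $p$ has several modes, and the basic test case is a mixture of gaussians whose parameters are hidden behind the oracle.

Ge, Lee and Risteski \cite{GLR17} solved this case when every component has covariance $\sigma^2I$. Their algorithm, simulated tempering Langevin Monte Carlo, relies on each component keeping a substantial share of the mass at every temperature. This can fail as soon as two variances differ by a constant factor \cite{WSH09}. In fact, for such mixtures every algorithm needs exponentially many queries if $f$ may be perturbed by a bounded amount \cite{GLR18}.

These negative results leave open the setting of the main theorem of \cite{GLR17}, in which $f$ is the negative log-density of the mixture itself. We show that equal covariances are not needed there. Polynomially many digits of $f$, at a few points near the origin, determine the whole mixture, and it can be computed from them efficiently.

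\subsection{Our results}

Let $\mathcal N(x;\mu,\Sigma)$ denote the gaussian density. We consider
\begin{equation}\label{eq:model}
p(x)=\sum_{i=1}^n w_i\,\mathcal N(x;\mu_i,\Sigma_i),\qquad \|\mu_i\|\le D,\qquad \sigma^2I\preceq\Sigma_i\preceq\kappa\sigma^2I,
\end{equation}
where $w_i\ge0$ and $\sum_i w_i=1$. The algorithm is given $n,d,D,\sigma,\kappa$. It has query access to $f=-\ln p+\text{const}$, where the constant is unknown. Weights may vanish, so $n$ need only be an upper bound on the number of components.

\begin{thm}[main, informal]\label{thm:informal}
There is an algorithm that samples from any mixture \eqref{eq:model} to within total variation distance $\ep$ in time $\poly(n,d,D/\sigma,\ln\kappa,\ln\frac1\ep)$. It makes $O(n(n+d))$ queries to $(f,\nabla f)$, or alternatively $O(n(n+d^2))$ queries to $f$ alone.
\end{thm}

The main theorem of \cite{GLR17} treats $\kappa=1$ and has running time $\poly(1/w_{\min},d,D,1/\sigma,1/\ep)$, where $w_{\min}=\min_i w_i\le 1/n$. Theorem~\ref{thm:informal} contains that case. It allows different covariances, removes $w_{\min}$, and improves the dependence on $\ep$ exponentially. The formal statement is Theorem~\ref{thm:main}.

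We do not use exact real arithmetic. The running time counts bit operations, and the oracle need only be accurate to
\[
B=\poly(n)\cdot\big(1+D^2/\sigma^2+d\ln\kappa+\ln(d/\ep)\big)
\]
binary places. Two lower bounds complement the algorithm.

\begin{thm}[lower bounds, informal]\leavevmode
\begin{enumerate}
\item Let $n=\kappa=2$ and $D^2/\sigma^2\ge10d$. With an oracle accurate to only $D^2/(10\sigma^2)$ binary places, sampling requires $e^{\Omega(d)}$ queries (Theorem~\ref{thm:precision}).
\item For $n\le d$, learning $p$ to sufficiently small error requires $nd/4$ first-order queries, even if they are exact and adaptive (Theorem~\ref{thm:queries}).
\end{enumerate}
\end{thm}

In the regime of the first statement, at constant $\ep$, the precision at which sampling becomes tractable is therefore $\Theta(D^2/\sigma^2)$ bits. In particular, the number of bit operations cannot be polylogarithmic in $D/\sigma$.

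Our algorithm tolerates perturbations of $f$ of size $2^{-B}$, whereas tempering for equal covariances tolerates perturbations of constant size. The first lower bound shows that some loss of this kind is unavoidable. Our bound on $B$ grows like $n^{14}$, and we make no claim of practicality. The second lower bound concerns learning; we do not prove that a single sample requires $\Omega(nd)$ queries.

\subsection{Prior work}

\paragraph{Sampling mixtures from an oracle.}
The result of \cite{GLR17} was extended in \cite{GLR18} to mixtures of translates of one strongly log-concave density. Garg, Balasubramanian and Zhou \cite{GBZ25} and Zhou \cite{Zhou25} analyzed tempering with Metropolis steps. The best bound we know for equal spherical covariances is \cite[Corollary 4.3]{Zhou25}. Given estimates of the partition functions and a warm start, it uses on the order of
\[
w_{\min}^{-2}\,d^2\ln^2(2+D/\sigma)\ln(1/\ep)
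\]
value queries per sample. Since $w_{\min}\le1/n$, our total of $O(n^2+nd^2)$ value queries improves on this even for equal covariances. That chain does have much cheaper arithmetic, and it also handles non-gaussian translates.

Qin \cite{Qin26} bounds the mixing time of untempered chains on location and scale mixtures; for location mixtures the bounds are exponential in the separation of neighboring components. Rudzis \cite{Rud26} obtains a polynomial relaxation time for a class of mixtures of two spherical gaussians with unequal variances. He assumes wells of comparable depth, and his tempering family is built from the line through the two means. We know of no earlier polynomial-time algorithm for the class \eqref{eq:model}.

\paragraph{Learning mixtures from samples.}
General gaussian mixtures can be learned from samples in polynomial time for fixed $n$ \cite{KMV10,MV10,BS10}. Statistical query algorithms need $d^{\Omega(n)}$ resources \cite{DKS17}. That is a different access model, but we borrow from \cite{KMV10,MV10} the use of a random direction to keep distinct components distinct. Liu and Moitra \cite{LM21} use differential operators to isolate gaussian components when $n$ is constant.

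\paragraph{Annihilating operators.}
Prony's method recovers a sum of exponentials from an operator that annihilates it. Its generalizations cover sums of eigenfunctions of one known operator, including shifted gaussians of a common width \cite{PP13,PSK19}. For exponential sums, Chen, Kane, Price and Song \cite{CKPS16} dispense with separation. The closest precedent for our first stage is the work of Garc\'ia-Marco, Koiran and Pecatte \cite{GKP17} on sums of affine powers. They compute a differential equation with polynomial coefficients satisfied by the sum, and then search for its solutions of the desired form. The factorization of a differential operator through Wronskians is classical \cite{Polya22}, as is the use of Wronskians to count zeros of exponential polynomials \cite{VP75}.

Our additions are a stability estimate that costs only polynomially many bits, uniformly over all degenerate configurations (Theorem~\ref{thm:isolate}), and a way to recover all $d$ dimensions from a neighborhood of one line.

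\section{Preliminaries}

\subsection{The oracle}

\begin{df}
A \emph{$B$-bit value oracle} is a fixed map that, at a rational point $x$, returns $f(x)$ with additive error at most $2^{-B}$. A \emph{$B$-bit first-order oracle} also returns each coordinate of $\sigma\nabla f(x)$ with additive error at most $2^{-B}$.
\end{df}

The errors are otherwise arbitrary. An exact oracle gives a $B$-bit oracle by rounding. We take $D,\sigma,\kappa,\ep$ to be rational. Running times suppress polynomial dependence on their bit lengths and on the length of the integer part of $f(0)$.

\subsection{Normalization}

Let $R=\max\{1,\lceil D/\sigma\rceil\}$. Outside the appendices we rescale space so that $\sigma=2dR$. Put $A_i=-\Sigma_i^{-1}$ and $b_i=\Sigma_i^{-1}\mu_i$. Then
\begin{equation}\label{eq:small}
\sum_{j,k}|(A_i)_{jk}|\le \frac{d^{3/2}}{\sigma^2}\le\frac14,\qquad \sum_j|(b_i)_j|\le\frac{\sqrt d\,R}{\sigma}\le\frac12 .
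\end{equation}
We work with the function
\[
u(x)=e^{f(0)-f(x)}=\frac{p(x)}{p(0)}=\sum_{i=1}^nc_iu_i(x),\qquad u_i(x)=\exp\big(\tfrac12x^\top A_ix+b_i^\top x\big),
\]
where $c_i\ge0$ and $\sum_ic_i=1$.

For $z=(\alpha,\beta)\in[-1,1]^2$ define
\[
g_z(t)=\exp(\alpha t^2/2+\beta t).
\]
Distances between such points $z$ are always measured in the $\ell^\infty$ norm. For $v\in[0,1]^d$, the restriction of $u$ to the line through $v$ is
\begin{equation}\label{eq:line}
F(t)=u(tv)=\sum_ic_i\,g_{z_i}(t),\qquad z_i=(v^\top A_iv,\ b_i^\top v)\in[-1,1]^2 .
\end{equation}
The functions $t^jg_z(t)$, for distinct pairs $(j,z)$, are linearly independent. Indeed, in any combination the term with lexicographically largest $(\alpha,\beta,j)$ dominates as $t\to+\infty$.

The \emph{$\gamma$-clusters} of a finite set $Z\subset[-1,1]^2$ are the connected components of the graph that joins points at distance less than $\gamma$. Different clusters are at distance at least $\gamma$, and each has diameter at most $|Z|\gamma$.

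\subsection{Polynomials}

For a polynomial $U$, let $\|U\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Write $\partial=d/dt$. Let $Q$ be a positive integer, to be fixed in Section~\ref{sec:alg}, and define
\[
\cG=\{1/Q,2/Q,\dots,1\},\qquad \Gamma=(100n)^{100n},\qquad \Lambda_m(\gamma)=(2mQ/\gamma)^{60m^3}.
\]
A complex number is at distance less than $1/(2Q)$ from at most one point of the grid $\cG$.

\begin{lem}[Polynomials are rarely small]\label{lem:grid}
If $U(t)$ has degree at most $k$, then $|U(t)|\ge(5Q)^{-k}\|U\|$ for all but at most $k$ points $t\in\cG$.
\end{lem}
\begin{proof}
Write $U=c\prod_\zeta(t-\zeta)$, so that $\|U\|\le|c|\prod_\zeta(1+|\zeta|)$. If $t\in[0,1]$ and $|t-\zeta|\ge1/(2Q)$, then $1+|\zeta|\le2+|t-\zeta|\le5Q|t-\zeta|$.
\end{proof}

\begin{lem}[Derivative bounds]\label{lem:deriv}
Let $U(t)$ have degree at most $k$. Let $T$ be a composition of $j$ operators, each either $\partial$ or multiplication by $t$, where $k+j\le60n$. For each $t\in[0,1]$, the function $z\mapsto T(Ug_z)(t)$ on $[-1,1]^2$ has supremum norm and Lipschitz constant at most $\Gamma\|U\|/(100n^2)$.
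\end{lem}
\begin{proof}
We have $\partial(Ug_z)=(U'+(\alpha t+\beta)U)g_z$. By induction $T(Ug_z)=\widetilde Ug_z$, where $\widetilde U(t,\alpha,\beta)$ is a polynomial of degree at most $k+j$ in $t$ and at most $j$ in $(\alpha,\beta)$, and $\|\widetilde U\|\le(k+j+1)^j\|U\|$. Since $g_z(t)\le e^{3/2}<5$, both quantities are at most $5(k+j+2)^{j+1}\|U\|\le5(62n)^{61n}\|U\|$.
\end{proof}

We use two standard algorithmic facts. First, a feasible point of a rational linear program can be found in polynomial time \cite{Sch86}. Second, whether a system of rational polynomial inequalities in two real variables has a solution can be decided in time polynomial in the number of inequalities, their degrees and their bit lengths \cite{Col75,BPR06}.

\section{Our algorithm}\label{sec:alg}

Let $N=2n-1$. Call
\[
L=\sum_{a+k\le N}L_{ak}\,t^a\partial^k
\]
a \emph{normalized operator} if all $L_{ak}$ lie in $[-1,1]$ and one of them equals $1$. There are $n(2n+1)\le3n^2$ coefficients. Define the \emph{residual} $P_z$ by $Lg_z=P_zg_z$. It is a polynomial of degree at most $N$ in $t$, whose coefficients are polynomials of degree at most $N$ in $z$.

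Let $Q$ be the least power of two that is at least $10^9n^9/\ep$, and let $K=\kappa^d2^{R^2}$. The remaining parameters are defined in the following order:
\begin{equation}\label{eq:params}
\begin{gathered}
s=\frac{\ep}{10^8nd^5Q^3\kappa R^4K},\qquad
\rho=\text{the largest power of two at most }\frac{s^2}{5n\Gamma\Lambda_{57n}(s/2)},\\
\eta=\frac{(5Q)^{-2n}}{4n^2\Lambda_{2n}(\rho)},\qquad
s_0=\frac{\eta}{2n\Gamma^2},\qquad
\delta=\frac{\eta\rho}{4\Gamma^2\Lambda_{4n^2}(s_0)} .
\end{gathered}
\end{equation}
For a multi-index $\nu$ with $|\nu|\le2$, write $F_\nu(t)=(\partial_x^\nu u)(tv)$.

\begin{algorithm}[ht]
\caption{Main algorithm}\label{alg:main}
\begin{enumerate}
\item Draw $v\in\cG^d$ and $t_0,t_1\in\cG$ uniformly and independently. Put $x_1=t_1v$.
\item By finite differences, estimate the following to within $\delta$: the numbers $F^{(j)}(t_0)$ for $0\le j<8n^2$, and the numbers $F_\nu^{(j)}(t_1)$ for $0\le j<57n$ and $|\nu|\le2$.
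\item Find a normalized operator $L$ such that $(LF)^{(j)}(t_0)$, evaluated from the estimates, has absolute value at most $\Gamma\delta$ for all $0\le j<4n^2+N$.
\item Compute a list $\wh Z\subset[-1,1]^2$ of at most $18n$ points that has a point within $\rho$ of each point of
\[
E=\{z\in[-1,1]^2:\text{ every coefficient of }P_z\text{ has absolute value at most }\eta\}.
\]
\item For each $|\nu|\le2$, find polynomials $\wh U_{z,\nu}$ of degree at most $2$ such that the derivatives of orders $0\le j<57n$ at $t_1$ of
\[
\wh F_\nu(t)=\sum_{z\in\wh Z}\wh U_{z,\nu}(t)\,g_z(t)/g_z(t_1)
\]
are within $3n\Gamma\rho$ of the estimates of $F_\nu^{(j)}(t_1)$.
\item For each $s$-cluster $C$ of $\wh Z$, arrange the numbers $\sum_{z\in C}\wh U_{z,\nu}(t_1)$, for $|\nu|=0,1,2$, into a scalar $y_C^0$, a vector $y^1_C$ and a symmetric matrix $y^2_C$. Keep $C$ if $y^0_C\ge s$, and then put
\[
\wh\xi_C=y_C^1/y_C^0,\qquad \wh A_C=y_C^2/y_C^0-\wh\xi_C\wh\xi_C^\top,\qquad \wh\Sigma_C=-\wh A_C^{-1}.
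\]
\item Output the mixture $\wh p$ with one component for each kept $C$. It has mean $x_1+\wh\Sigma_C\wh\xi_C$, covariance $\wh\Sigma_C$, and weight proportional to $y^0_C(\det\wh\Sigma_C)^{1/2}\exp(\frac12\wh\xi_C^\top\wh\Sigma_C\wh\xi_C)$.
\end{enumerate}
If this does not define a mixture of at most $n$ gaussians, output a standard gaussian.
\end{algorithm}

\begin{thm}[Main theorem]\label{thm:main}
Let $p$ be as in \eqref{eq:model}, let $0<\ep<1$, and put $H=R^2+d\ln\kappa+\ln(nd/\ep)$. For a suitable $B=O(n^{14}H)$, Algorithm~\ref{alg:main} can be implemented with $\poly(n,d,H)$ bit operations and either
\begin{itemize}
\item $O(n(n+d))$ queries to a $B$-bit first-order oracle, or
\item $O(n(n+d^2))$ queries to a $B$-bit value oracle.
\end{itemize}
The queries are nonadaptive and lie in the ball of radius $\sigma$ about the origin. The output is an explicit mixture $\wh p$ of at most $n$ gaussians, and $\TV(\wh p,p)\le\ep$ with probability at least $1-\ep$.
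\end{thm}

Theorem~\ref{thm:informal} follows by running the algorithm with $\ep/2$ and drawing a point from $\wh p$. The draw uses one standard gaussian vector, as a Langevin step does.

\section{Overview of proof}

\paragraph{The exact case.}
Requiring $Lg_{z_i}=0$ for all $i$ imposes $n(N+1)=2n^2$ linear conditions on $2n^2+n$ coefficients. So some normalized operator annihilates $F$, and we can find one from the derivatives of $F$. Conversely, $LF=0$ says that $\sum_ic_iP_{z_i}g_{z_i}=0$. By linear independence, $P_{z_i}=0$ whenever $c_i>0$. Thus these $z_i$ solve a known polynomial system in two variables.

\paragraph{Isolating a group of components.}
The difficulty is that components may be arbitrarily close, so linear independence has no uniform quantitative form. One could merge close components and treat the merging error as noise. But that error would have to be a high power of the distance between the merged groups, and searching through $n$ such scales costs exponentially many bits.

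Instead we show in Section~\ref{sec:isolate} that if a sum $\sum_zU_zg_z$ is small, then so is the part coming from any group at distance $\gamma$ from the rest. The loss is polynomially many bits times $\ln(1/\gamma)$, and it does not depend on distances within the group or within the rest. We merge only \emph{after} isolating. Because the $c_i$ are nonnegative, merging then costs a relative error proportional to the diameter of the group, and this error is not amplified by the isolation.

\paragraph{Locating the components on a line.}
Section~\ref{sec:list} uses this inequality twice. It shows that $E$ contains every $z_i$ with $c_i\ge\rho$, and that $E$ is covered by fewer than $2n$ tiny balls. Subdivision then finds the list $\wh Z$. The list may contain spurious points.

\paragraph{Recovering the mixture.}
Along the line, each entry of $\nabla u$ and $\nabla^2u$ is a combination of the same functions $g_{z_i}$, with quadratic coefficients. Once the list is known, fitting an entry is a linear problem with $O(n)$ unknowns. In Section~\ref{sec:recover}, a third use of the inequality shows that the fit gives the value, gradient and Hessian at $x_1$ of each cluster. These data determine a gaussian. Clusters that contain only spurious points have negligible value and are discarded.

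Section~\ref{sec:fd} estimates the derivatives, and Section~\ref{sec:proof} assembles the proof.

\section{Isolating a group of components}\label{sec:isolate}

\begin{thm}[Isolation]\label{thm:isolate}
Let $Z=Z_1\sqcup Z_2\subset[-1,1]^2$ be finite, with $\|z-z'\|_\infty\ge\gamma$ for all $z\in Z_1$ and $z'\in Z_2$, where $0<\gamma\le1$. Let $k\ge0$ and $m\ge\max\{1,(k+1)|Z|\}$ be integers. Then all but at most $4m^4$ points $t\in\cG$ have the following property. For all polynomials $U_z$ of degree at most $k$, the functions $G=\sum_{z\in Z}U_zg_z$ and $G_1=\sum_{z\in Z_1}U_zg_z$ satisfy
\[
|G_1(t)|\le\Lambda_m(\gamma)\max_{0\le j<m}|G^{(j)}(t)| .
\]
\end{thm}

The exceptional points do not depend on the $U_z$. This matters because our $U_z$ will be chosen after $t$.

\begin{proof}
The claim is trivial if $Z_1$ or $Z_2$ is empty, so assume neither is. Then $m\ge2$ and $\Theta:=2mQ/\gamma\ge4$.

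\emph{Step 1: a recursion.}
List the functions $t^jg_z$ with $0\le j\le k$ as $\psi_1,\dots,\psi_{m_1}$ for $z\in Z_1$, and as $\chi_1,\dots,\chi_{m_2}$ for $z\in Z_2$. Thus $m_1+m_2\le m$. For $0\le a\le m_1$ and $0\le b\le m_2$, let
\[
S_{a,b}=(\psi_1,\dots,\psi_a,\chi_1,\dots,\chi_b).
\]
The Wronskian $W(S_{a,b})$ is the product of the exponential factors of these functions and a polynomial $V_{a,b}$, with $V_{0,0}=1$. The degree of $V_{a,b}$ is at most $mk+m^2/2\le2m^2$. It is nonzero, because linearly independent analytic functions have a nonzero Wronskian.

Define $\cD_{a,b}\phi=W(S_{a,b},\phi)/W(S_{a,b})$. This is the unique monic differential operator of order $a+b$ that annihilates $S_{a,b}$. By uniqueness,
\begin{equation}\label{eq:factor}
\cD_{a+1,b}=(\partial-r_{a,b})\cD_{a,b},\qquad \cD_{a,b+1}=(\partial-\tilde r_{a,b})\cD_{a,b},
\end{equation}
where $r_{a,b}$ and $\tilde r_{a,b}$ are the logarithmic derivatives of $\cD_{a,b}\psi_{a+1}$ and $\cD_{a,b}\chi_{b+1}$. If $\psi_{a+1}$ belongs to $z$ and $\chi_{b+1}$ belongs to $z'$, then
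\[
r_{a,b}=\frac{g_z'}{g_z}+\frac{V_{a+1,b}'}{V_{a+1,b}}-\frac{V_{a,b}'}{V_{a,b}},\qquad
\tilde r_{a,b}=\frac{g_{z'}'}{g_{z'}}+\frac{V_{a,b+1}'}{V_{a,b+1}}-\frac{V_{a,b}'}{V_{a,b}} .
\]
For $a<m_1$ and $b<m_2$, subtracting the two identities in \eqref{eq:factor} gives
\begin{equation}\label{eq:rec}
\cD_{a+1,b}-\cD_{a,b+1}=q_{a,b}\,\cD_{a,b},\qquad
q_{a,b}=\alpha t+\beta+\frac{V_{a,b+1}'}{V_{a,b+1}}-\frac{V_{a+1,b}'}{V_{a+1,b}} .
\end{equation}
Here $(\alpha,\beta)=z'-z$, so $\max\{|\alpha|,|\beta|\}\ge\gamma$. Write $q_{a,b}=Y_{a,b}/(V_{a,b+1}V_{a+1,b})$. The polynomial $Y_{a,b}$ has degree at most $4m^2+1$. It is nonzero because $q_{a,b}-(\alpha t+\beta)$ tends to $0$ at infinity.

There are at most $m^2$ polynomials $V_{a,b}$ and at most $m^2/4$ polynomials $Y_{a,b}$. Together they have at most $4m^4$ complex zeros. Exclude the grid points at distance less than $1/(2Q)$ from one of these zeros, and fix any remaining $t\in\cG$.

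\emph{Step 2: $q_{a,b}(t)$ is not too small.}
We compare $t$ with a distant point where the linear term dominates. Drop the indices and write $q=Y/V$, where $\deg V\le M:=4m^2$. Put $T=2M/\gamma$. Consider the $M+1$ points $\pm2Tj$ for $1\le j\le M+1$, with one common sign chosen so that $|\alpha x+\beta|=|\alpha x|+|\beta|$ at each of these points $x$. At least one of them, say $t_*$, is at distance at least $T$ from every zero of $V$. By \eqref{eq:rec},
\[
|q(t_*)|\ge\gamma-M/T=\gamma/2 .
\]
Also $|t-t_*|\le69m^4/\gamma$, so $1+2Q|t-t_*|\le\Theta^6$.

If $\zeta$ is a zero of $Y$, then $|t-\zeta|\ge1/(2Q)$, and hence $|t_*-\zeta|\le\Theta^6|t-\zeta|$. If $\zeta$ is a zero of $V$, then $|t_*-\zeta|\ge1$, and hence $|t-\zeta|\le\Theta^6|t_*-\zeta|$. Splitting $Y$ and $V$ into linear factors gives $|q(t)|\ge\Theta^{-6(2M+1)}\gamma/2$. Therefore
\begin{equation}\label{eq:qlower}
2/|q_{a,b}(t)|\le\Theta^{48m^2+7}\le\Theta^{50m^2}.
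\end{equation}

\emph{Step 3: $\cD_{a,b}G(t)$ is not too large.}
Let $J=\max_{j<m}|G^{(j)}(t)|$, and suppose $a+b<m$. The value $\cD_{a,b}G(t)$ does not change if we replace $G$ by its Taylor polynomial of degree $m-1$ at $t$. On the complex disc of radius $1/(4Q)$ about $t$, this polynomial is bounded by $2J$.

By \eqref{eq:factor}, $\cD_{a,b}$ is a product of $a+b$ factors $\partial-r$. Each $r$ is holomorphic on the disc, and there $|r|\le3+4m^2\cdot4Q\le20m^2Q$. Apply the factors one at a time, shrinking the radius by $1/(4mQ)$ each time. By Cauchy's estimate, each factor multiplies the supremum by at most $4mQ+20m^2Q\le24m^2Q$. Thus
\begin{equation}\label{eq:dupper}
|\cD_{a,b}G(t)|\le2(24m^2Q)^mJ\le\Theta^{4m}J .
\end{equation}

\emph{Step 4: conclusion.}
Let $x_{a,b}=|\cD_{a,b}G_1(t)|$. We have $x_{m_1,b}=0$, since $\cD_{m_1,b}$ annihilates $G_1$. For $a<m_1$ we have $x_{a,m_2}\le\Theta^{4m}J$ by \eqref{eq:dupper}, since $\cD_{a,m_2}$ annihilates $G-G_1$. For $a<m_1$ and $b<m_2$, \eqref{eq:rec} and \eqref{eq:qlower} give
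\[
x_{a,b}\le\Theta^{50m^2}\max\{x_{a+1,b},\,x_{a,b+1}\}.
\]
Starting from $(0,0)$, we reach $a=m_1$ or $b=m_2$ within $m$ steps. Hence $|G_1(t)|=x_{0,0}\le\Theta^{50m^3+4m}J\le\Lambda_m(\gamma)J$.
\end{proof}

\section{Locating the components on a line}\label{sec:list}

This section analyzes steps 3 and 4 for a fixed $v$. We assume that the estimates of step 2 have error at most $\delta$, which Lemma~\ref{lem:fd} will guarantee. Let
\[
I=\{i:c_i\ge\rho\}.
\]

\subsection{Finding an operator}

\begin{lem}\label{lem:operator}
Step 3 can always be carried out, by solving at most $3n^2$ linear programs. Its output satisfies $|(LF)^{(j)}(t_0)|\le2\Gamma\delta$ for $0\le j<4n^2+N$.
\end{lem}
\begin{proof}
By the Leibniz rule,
\[
(LF)^{(j)}(t_0)=\sum_{a+k\le N}L_{ak}\sum_{r\le\min\{a,j\}}\binom ar\frac{j!}{(j-r)!}\,t_0^{a-r}F^{(k+j-r)}(t_0).
\]
Only derivatives of order less than $8n^2$ occur. For normalized $L$, the absolute values of their coefficients sum to at most $3n^2(1+j)^N\le\Gamma$. So substituting the estimates changes the expression by at most $\Gamma\delta$.

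The linear map $L\mapsto(P_{z_1},\dots,P_{z_n})$ goes from dimension $2n^2+n$ to dimension $2n^2$. Its kernel therefore contains a normalized operator. That operator has $LF=0$, so it meets the constraints of step 3. Once we choose which coefficient equals $1$, the constraints form a rational linear program, and we try every choice.
\end{proof}

\subsection{Components have small residuals}

\begin{lem}\label{lem:inE}
For all but at most $1024n^9$ values of $t_0\in\cG$, we have $z_i\in E$ for every $i\in I$.
\end{lem}
\begin{proof}
Apply Theorem~\ref{thm:isolate} to the set $Z=\{z_1,\dots,z_n\}$ with $k=2N$, $m=4n^2$ and $\gamma=s_0$, taking each $s_0$-cluster in turn as $Z_1$. This excludes at most $n\cdot4(4n^2)^4=1024n^9$ points. Suppose $t_0$ is not among them.

Fix $i\in I$, and let $C$ be the cluster of $z_i$. Put $F_C=\sum_{j:z_j\in C}c_jg_{z_j}$ and $c_C=\sum_{j:z_j\in C}c_j\ge\rho$. For $0\le r\le N$, the function $\partial^rLF$ has the form $\sum_zU_zg_z$ with $\deg U_z\le2N$. The part belonging to $C$ is $\partial^rLF_C$. Theorem~\ref{thm:isolate} and Lemma~\ref{lem:operator} give
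\[
|\partial^rLF_C(t_0)|\le2\Gamma\delta\Lambda_{4n^2}(s_0).
\]
By Lemma~\ref{lem:deriv}, the map $z\mapsto\partial^rLg_z(t_0)$ is $\Gamma$-Lipschitz. The $c_j$ are nonnegative and $C$ has diameter at most $ns_0$, so
\[
|\partial^rLF_C(t_0)-c_C\,\partial^rLg_{z_i}(t_0)|\le c_C\Gamma ns_0 .
\]
Dividing by $c_C$ and using \eqref{eq:params}, we obtain
\[
|\partial^rLg_{z_i}(t_0)|\le\frac{2\Gamma\delta\Lambda_{4n^2}(s_0)}{\rho}+\Gamma ns_0=\frac\eta\Gamma\qquad(0\le r\le N).
\]
Now $P_{z_i}=(Lg_{z_i})\,g_{-z_i}$. The Leibniz rule and Lemma~\ref{lem:deriv} give $|P_{z_i}^{(r)}(t_0)|\le2^r\eta/100$. Expanding about $t_0$ and using $\|(t-t_0)^r\|\le2^r$, we conclude that $\|P_{z_i}\|\le e^4\eta/100<\eta$.
\end{proof}

\subsection{Few points have small residuals}

\begin{lem}\label{lem:few}
For any normalized operator $L$, the set $E$ does not contain $2n$ points at pairwise distances at least $\rho$.
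\end{lem}
\begin{proof}
Suppose $Z\subset E$ consists of $2n$ such points. Write $L=\sum_{j\le N}L_j(t)\partial^j$, and choose $l$ with $\|L_l\|\ge1$. Apply Theorem~\ref{thm:isolate} with $k=0$, $m=2n$ and $\gamma=\rho$, taking each singleton as $Z_1$. Apply Lemma~\ref{lem:grid} to $L_l$. Together these exclude at most $128n^5+N<Q$ grid points. Fix a grid point $t$ that remains.

For $G=\sum_{z\in Z}x_zg_z$ with real coefficients $x_z$, we have
\[
|x_zg_z(t)|\le\Lambda_{2n}(\rho)\max_{j\le N}|G^{(j)}(t)| .
\]
So the linear map $(x_z)\mapsto(G^{(j)}(t))_{0\le j\le N}$ of $\R^{2n}$ is injective, and hence onto. Choose $G$ with $G^{(l)}(t)=1$ and $G^{(j)}(t)=0$ for the other $j\le N$. Then
\[
(5Q)^{-N}\le|L_l(t)|=|LG(t)|=\Big|\sum_{z\in Z}x_zg_z(t)P_z(t)\Big|\le2n\cdot\Lambda_{2n}(\rho)\cdot2n\eta=(5Q)^{-2n}.
\]
This contradicts $N<2n$.
\end{proof}

\begin{lem}\label{lem:list}
Step 4 can always be carried out, in time polynomial in $n$ and the bit lengths of $L$, $\eta$ and $\rho$.
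\end{lem}
\begin{proof}
By Lemma~\ref{lem:few}, fewer than $2n$ open $\ell^\infty$ balls of radius $\rho$ cover $E$. Each ball meets at most $9$ closed squares of a grid with side at least $\rho$. So $E$ meets at most $18n$ squares of such a grid.

Start from $[-1,1]^2$. Repeatedly divide each square into four, and retain those that meet $E$. Each test is a system of $O(n)$ polynomial inequalities in two variables, of degree at most $N$. After $\log_2(2/\rho)$ rounds the side is $\rho$, and we let $\wh Z$ be the set of centers of the retained squares.
\end{proof}

\section{Recovering the mixture}\label{sec:recover}

\subsection{A random line distinguishes components}

For a vector or matrix, let $|\cdot|_\infty$ denote the largest absolute value of an entry.

\begin{lem}\label{lem:line}
With probability at least $1-2n^2/Q$ over $v$, for all $i,j$,
\begin{equation}\label{eq:faithful}
\max\{|A_i-A_j|_\infty,\ |b_i-b_j|_\infty\}\le(5Q)^3\|z_i-z_j\|_\infty .
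\end{equation}
\end{lem}
\begin{proof}
Fix a pair. Put $A=A_i-A_j$ and $b=b_i-b_j$, and let $M$ be the left side of \eqref{eq:faithful}. Suppose $M$ is attained by the $k$th entry of $b$ or by $A_{kk}$. Condition on all coordinates except $v_k$. Then $b^\top v$ or $v^\top Av$ is a polynomial in $v_k$ of degree at most $2$ and norm at least $M$, and Lemma~\ref{lem:grid} applies.

Suppose instead that $M=|A_{kl}|$ with $k\ne l$. The coefficient of $v_k$ in $v^\top Av$ is $2\sum_{r\ne k}A_{kr}v_r$. By Lemma~\ref{lem:grid} in the variable $v_l$, its absolute value is at least $M/(5Q)$ except with probability $1/Q$. Now apply the lemma in the variable $v_k$.

In every case the pair fails with probability at most $3/Q$. Take a union bound over the $\binom n2$ pairs.
\end{proof}

\subsection{The value, gradient and Hessian of a cluster}

Assume that $z_i\in E$ for all $i\in I$. For each $i\in I$, let $\wh z_i$ be a nearest point of $\wh Z$, so that $\|z_i-\wh z_i\|_\infty\le\rho$. For an $s$-cluster $C$ of $\wh Z$, let $I_C=\{i\in I:\wh z_i\in C\}$. This set may be empty. Put
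\[
\pi_i=c_iu_i(x_1),\qquad \xi_i=A_ix_1+b_i,\qquad \pi_C=\sum_{i\in I_C}\pi_i .
\]

\begin{lem}\label{lem:fit}
Under this assumption, step 5 consists of feasible rational linear programs. For all but at most $72\cdot57^4n^5$ values of $t_1\in\cG$, any solution satisfies the following for every $s$-cluster $C$ of $\wh Z$:
\begin{equation}\label{eq:jets}
|y^0_C-\pi_C|\le s^2,\qquad
\Big|y^1_C-\sum_{i\in I_C}\pi_i\xi_i\Big|_\infty\le s^2,\qquad
\Big|y^2_C-\sum_{i\in I_C}\pi_i(A_i+\xi_i\xi_i^\top)\Big|_\infty\le s^2 .
\end{equation}
\end{lem}
\begin{proof}
The derivatives of $g_z(t)/g_z(t_1)$ at $t_1$ are polynomials in $z$ and $t_1$ with integer coefficients. So the constraints of step 5 are linear with rational data.

We have $F_\nu=\sum_ic_iU_{i,\nu}g_{z_i}$. Here $U_{i,\nu}(t)$ is $1$, or an entry of $tA_iv+b_i$, or an entry of $A_i+(tA_iv+b_i)(tA_iv+b_i)^\top$. Its degree is at most $2$, and $\|U_{i,\nu}\|\le2$ by \eqref{eq:small}. Define
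\[
F_\nu^I=\sum_{i\in I}c_iU_{i,\nu}g_{z_i},\qquad \widetilde F_\nu=\sum_{i\in I}c_iU_{i,\nu}g_{\wh z_i},\qquad [G]=\max_{0\le j<57n}|G^{(j)}(t_1)| .
\]
Lemma~\ref{lem:deriv} gives $[F_\nu-F^I_\nu]\le n\Gamma\rho$ and $[F^I_\nu-\widetilde F_\nu]\le\Gamma\rho$. Since $\delta\le\Gamma\rho$, the function $\widetilde F_\nu$ is feasible in step 5. Moreover, any feasible $\wh F_\nu$ satisfies
\[
[F^I_\nu-\wh F_\nu]\le n\Gamma\rho+\delta+3n\Gamma\rho\le5n\Gamma\rho .
\]

Let $Z=\wh Z\cup\{z_i:i\in I\}$. It has at most $19n$ points and does not depend on $t_1$. The sets $C\cup\{z_i:i\in I_C\}$ partition $Z$, and different ones are at distance at least $s-2\rho\ge s/2$. Apply Theorem~\ref{thm:isolate} with $k=2$, $m=57n$ and $\gamma=s/2$, taking each of these sets as $Z_1$. This excludes at most $18n\cdot4(57n)^4$ values of $t_1$. For any other value, the theorem applied to $G=F^I_\nu-\wh F_\nu$ gives
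\[
\Big|\sum_{i\in I_C}c_i\,\partial_x^\nu u_i(x_1)-\sum_{z\in C}\wh U_{z,\nu}(t_1)\Big|\le5n\Gamma\rho\,\Lambda_{57n}(s/2)\le s^2 .
\]
This is \eqref{eq:jets}.
\end{proof}

\subsection{From local data to total variation}

\begin{lem}\label{lem:tv}
Suppose that $z_i\in E$ for all $i\in I$, and that \eqref{eq:faithful} and \eqref{eq:jets} hold. Then step 7 defines a mixture $\wh p$ of at most $n$ gaussians, and $\TV(\wh p,p)\le\ep/5$.
\end{lem}
\begin{proof}
\emph{Parameters of a kept cluster.}
Let $C$ be kept. Then $0<s-s^2\le\pi_C\le2y^0_C$. In particular $I_C$ is nonempty, so at most $n$ clusters are kept.

Put $\omega=19ns(5Q)^3$. For $i,j\in I_C$ we have $\|z_i-z_j\|_\infty\le19ns$. By \eqref{eq:faithful}, the entries of $A_i-A_j$ and $b_i-b_j$ are at most $\omega$ in absolute value. Let $M_i=A_i+\xi_i\xi_i^\top$. By \eqref{eq:small}, $|\xi_i|_\infty\le1$ and $|M_i|_\infty\le2$. Hence $|\xi_i-\xi_j|_\infty\le2d\omega$ and $|M_i-M_j|_\infty\le5d\omega$. For every $i\in I_C$, \eqref{eq:jets} now gives
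\[
|\wh\xi_C-\xi_i|_\infty\le\frac{2s^2+2d\omega\pi_C}{y^0_C}\le5d\omega,\qquad
\Big|\frac{y^2_C}{y^0_C}-M_i\Big|_\infty\le\frac{3s^2+5d\omega\pi_C}{y^0_C}\le11d\omega .
\]
Since $5d\omega\le1$, we also have $|\wh\xi_C\wh\xi_C^\top-\xi_i\xi_i^\top|_\infty\le15d\omega$. Therefore
\begin{equation}\label{eq:tau}
\max\{|\wh\xi_C-\xi_i|_\infty,\ |\wh A_C-A_i|_\infty\}\le26d\omega\le\tau:=\frac{\ep}{1000\kappa d^4R^4}.
\end{equation}

\emph{Error of one component.}
Writing $y=x-x_1$, define
\[
\phi_i(x)=\exp(\xi_i^\top y+\tfrac12y^\top A_iy),\qquad \wh\phi_C(x)=\exp(\wh\xi_C^\top y+\tfrac12y^\top\wh A_Cy).
\]
Then $c_iu_i=\pi_i\phi_i$, and $\phi_i$ is proportional to $\mathcal N(\cdot\,;\mu_i,\Sigma_i)$. For $i\in I_C$, \eqref{eq:tau} gives $|\ln(\wh\phi_C/\phi_i)|\le\tau(1+d\|y\|^2)$.

Let $x=\mu_i+\Sigma_i^{1/2}X$ with $X$ standard gaussian. Then $\|y\|^2\le2\kappa\sigma^2\|X\|^2+8R^2\sigma^2$. We use the bound $\mathbb Ee^{\lambda\|X\|^2}\le e^{2\lambda d}$, valid for $0\le\lambda\le1/4$, with $\lambda=2\tau d\kappa\sigma^2$. Recalling that $\sigma=2dR$, we get
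\begin{equation}\label{eq:one}
\frac{\int|\wh\phi_C-\phi_i|}{\int\phi_i}\le e^{\tau(1+8dR^2\sigma^2+4d^2\kappa\sigma^2)}-1\le e^{52\tau\kappa d^4R^4}-1\le\frac\ep{10}.
\end{equation}
In particular $\wh\phi_C$ is integrable, so $\wh A_C$ is negative definite.

\emph{Summing the errors.}
We have $\int u_i=(2\pi)^{d/2}(\det\Sigma_i)^{1/2}\exp(\frac12\mu_i^\top\Sigma_i^{-1}\mu_i)$. Any two of these integrals differ by a factor of at most $\kappa^{d/2}e^{R^2/2}\le K$, and $\int u$ is a convex combination of them. So $\int u_i\le K\int u$. As $u_i(x_1)\ge1/e$, also $\int\phi_i\le3K\int u$.

Let $\wh u=\sum_{C\text{ kept}}y^0_C\wh\phi_C$. There are three contributions to $\int|\wh u-u|\big/\int u$.
\begin{itemize}
\item Components outside $I$ contribute at most $n\rho K\le nsK$.
\item A component in a discarded cluster has $\pi_i\le s+s^2\le2s$. These contribute at most $6nsK$.
\item For a kept cluster,
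\[
\int\Big|y^0_C\wh\phi_C-\sum_{i\in I_C}\pi_i\phi_i\Big|\le s^2\int\wh\phi_C+\sum_{i\in I_C}\pi_i\int|\wh\phi_C-\phi_i| .
\]
By \eqref{eq:one}, the kept clusters together contribute at most $6ns^2K+\ep/10$.
\end{itemize}
The total is at most $\ep/10+13nsK\le\ep/5$. Finally, $\wh p=\wh u/\int\wh u$ and $p=u/\int u$, so $\TV(\wh p,p)\le\int|\wh u-u|\big/\int u$.
\end{proof}

\section{Estimating the derivatives}\label{sec:fd}

\begin{lem}\label{lem:fd}
For a suitable $B=O(n^2\ln(1/\delta)+n^4\ln(2n))$, step 2 can be carried out with $1+8n^2+57n(d+1)$ queries to a $B$-bit first-order oracle, or with $1+8n^2+57n\binom{d+2}2$ queries to a $B$-bit value oracle. The query points lie in $[0,2]^d$ and depend only on $v,t_0,t_1$ and the parameters.
\end{lem}
\begin{proof}
Each required number has the form $\partial_{y_1}\cdots\partial_{y_r}u(x)$. Here $x\in\{t_0v,t_1v\}$, each direction $y_l$ is $v$ or a coordinate vector, and $r\le r_0:=60n^2$. Put $h=\delta/(50(r_0+1)^{r_0+2})$, and replace each derivative by a forward difference quotient with step $h$. The result is the average of the same derivative over the points $x+h\sum_l\theta_ly_l$ with $\theta\in[0,1]^r$. These points lie in $[0,2]^d$.

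By \eqref{eq:small}, $|u|\le e^3$ on the complex polydisc of radius $3$ about the origin. Cauchy's estimate bounds the derivatives of order $r+1$ in our directions by $e^3(r+1)^{r+1}$ on $[0,2]^d$. So the error of the difference quotient is at most $rh\,e^3(r+1)^{r+1}\le\delta/2$. The same bound holds if one coordinate derivative is taken exactly, using $\nabla u=-u\nabla f$. We do this when $|\nu|=2$ and gradients are available.

On $[0,2]^d$ we have $u\le e^3$ and $|\nabla f|_\infty\le1$. Thus the oracle's answers at a point and at $0$ give $u$, and if available $\nabla u$, with error $O(2^{-B})$ per entry. The difference quotient amplifies this by at most $(2/h)^{r_0}$. The stated $B$ makes the result at most $\delta/2$.

The query points are $0$, the points $(t_0+jh)v$ for $j<8n^2$, and the points $(t_1+jh)v+hy$ for $j<57n$. Here $y$ is a sum of at most one coordinate vector in the first-order case, and of at most two in the value case.
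\end{proof}

\section{Proof of main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.}
Reveal $v$, then $t_0$, then $t_1$. The oracle is a fixed map, so $L$ and $\wh Z$ are determined by $v$ and $t_0$. By Lemmas~\ref{lem:line}, \ref{lem:inE} and~\ref{lem:fit}, the hypotheses of Lemma~\ref{lem:tv} fail with probability at most
\[
\frac{2n^2+1024n^9+72\cdot57^4n^5}{Q}\le\frac{10^9n^9}Q\le\ep .
\]
When they hold, the mixture of step 7 is within $\ep/5$ of $p$. Its means and covariances are rational. We compute its weights to within $\ep/2$ in $\ell^1$ by evaluating the logarithms of the unnormalized weights, subtracting the largest, exponentiating and normalizing. The final error is at most $\ep$.

\emph{Precision and queries.}
We have $\ln Q=O(H)$, $\ln\Gamma=O(nH)$, and $\ln\Lambda_m(\gamma)=60m^3\ln(2mQ/\gamma)$. Following \eqref{eq:params} in order,
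\[
\ln\tfrac1s=O(H),\qquad \ln\tfrac1\rho=O(n^3H),\qquad \ln\tfrac1\eta,\ \ln\tfrac1{s_0}=O(n^6H),\qquad \ln\tfrac1\delta=O(n^{12}H).
\]
Lemma~\ref{lem:fd} gives $B=O(n^{14}H)$ and the stated numbers of nonadaptive queries. The query points have norm at most $2\sqrt d\le\sigma$.

\emph{Running time.}
Steps 3 and 5 solve $O(n^2+d^2)$ linear programs of size $\poly(n,d,H)$. Step 4 takes polynomial time by Lemma~\ref{lem:list}. The remaining work is rational linear algebra and the evaluation of exponentials and logarithms to polynomially many digits.
\end{proof}

\appendix

\section{A lower bound on the precision}

The idea of hiding a narrow gaussian under a wide one is from \cite{GLR18}. We track how many digits it takes to detect the narrow one.

\begin{thm}\label{thm:precision}
Let $d\ge5$, $n=\kappa=2$, $\sigma=1$, $D^2\ge10d$ and $B\le D^2/10$. Suppose an algorithm makes at most $q$ queries and samples to within total variation distance $1/4$, for every mixture \eqref{eq:model} and every $B$-bit first-order oracle. Then $q+1\ge e^{d/8}/5$.
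\end{thm}
\begin{proof}
For $\|\mu\|=D$, let $p_\mu=\frac12\mathcal N(0,2I)+\frac12\mathcal N(\mu,I)$. Up to a constant, its negative log-density is $f_\mu=f_*-\ln(1+r)$, where $f_*(x)=\|x\|^2/4$ and
\[
r(x)=\frac{\mathcal N(x;\mu,I)}{\mathcal N(x;0,2I)}=2^{d/2}\exp\big(-\|x\|^2/4+\langle x,\mu\rangle-D^2/2\big).
\]
Let $S_\mu=\{x:\langle x,\mu\rangle>D\|x\|/2\}$. Outside this cone, $\langle x,\mu\rangle\le3\|x\|^2/16+D^2/3$, so $r(x)\le2^{d/2}e^{-\|x\|^2/16-D^2/6}$. Also $\|\nabla r\|\le(D+\|x\|/2)r$. Since $d\le D^2/10$ and $D\ge7$, outside $S_\mu$ we have
\[
\max\{r,\|\nabla r\|\}\le2^{d/2}(D+1)e^{-D^2/6}\le2^{-D^2/10}.
\]
Thus a $B$-bit oracle for $f_\mu$ may answer with $(f_*,\nabla f_*)$ everywhere outside $S_\mu$. Fix such an oracle. The bound on $r$ also shows that $\mathcal N(\mu,I)$ has mass at most $2^{-5}$ outside $S_\mu$. So $p_\mu(S_\mu)\ge31/64$, and the output must lie in $S_\mu$ with probability at least $1/5$.

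Now let $\mu$ be uniform on the sphere of radius $D$. A fixed point lies in $S_\mu$ with probability at most $e^{-d/8}$, by the spherical cap bound \cite[Lemma 2.2]{Ball97}. Run the algorithm with the same random seed on the oracle $(f_*,\nabla f_*)$. This run is independent of $\mu$, so its queries and its output all avoid $S_\mu$ except with probability $(q+1)e^{-d/8}$. When they do, the two runs coincide. Hence $(q+1)e^{-d/8}\ge1/5$.
\end{proof}

For the same class and accuracy, Theorem~\ref{thm:main} uses $O(d)$ queries with $B=O(D^2)$.

\section{A lower bound on the number of queries}

\begin{thm}\label{thm:queries}
Let $\sigma=D=1$ and $\kappa=2$. For all $n,d$ there is $\ep>0$ with the following property. Suppose an algorithm makes at most $q$ exact, adaptive first-order queries, and for every mixture \eqref{eq:model} it outputs, with probability at least $1/2$, a density within total variation distance $\ep$. Then
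\[
q\ge\frac{nd(d+1)}{2(n+d)} .
\]
In particular, $q\ge nd/4$ when $n\le d$.
\end{thm}
\begin{proof}
Fix distinct points $\mu_1,\dots,\mu_n$ in the unit ball. The $n$-tuples of symmetric $d\times d$ matrices form a Euclidean space of dimension $M=nd(d+1)/2$ under the Frobenius norm. Let $X=(X_1,\dots,X_n)$ be standard gaussian in this space, and choose $a$ so that $\|X\|\le a$ with probability at least $0.9$. Define
\[
T_i=\tfrac34I+\frac{X_i}{4a},\qquad f_X(x)=-\ln\sum_i\exp\big(-\tfrac12(x-\mu_i)^\top T_i(x-\mu_i)\big).
\]
For $\|X\|\le a$ we have $I/2\preceq T_i\preceq I$, so $p_X\propto e^{-f_X}$ belongs to the class. On this compact ball the map $X\mapsto p_X$ is continuous in total variation. It is injective, because finite gaussian mixtures are identifiable \cite{YS68} and the means are distinct. So there is $\ep>0$ such that, on the ball, $\TV(p_X,p_{X'})\le2\ep$ implies $\|X-X'\|\le1/2$.

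A query at $x$ can be answered from $n+d$ adaptive linear measurements of $X$. First measure the $n$ numbers $(x-\mu_i)^\top T_i(x-\mu_i)$. They determine $f_X(x)$ and the coefficients $\lambda_i$ in $\nabla f_X(x)=\sum_i\lambda_iT_i(x-\mu_i)$. Then measure the $d$ coordinates of this sum.

Suppose $q(n+d)<M$. Condition on the random seed and the measurements. Then $X$ is a gaussian with identity covariance on an affine subspace of positive dimension. The points of the ball for which the output is correct form a set of diameter at most $1/2$. Such a set has conditional probability at most $1/(2\sqrt{2\pi})<0.2$. But by assumption, $X$ lies in the ball and the output is correct with probability at least $0.45$. This is a contradiction.
\end{proof}

\end{document}
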